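\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\Ee}{E_{\rm e}}
\newcommand{\Eo}{E_{\rm o}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bx}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{\Large\bf Limits of the Relation between $\beta=2$ and $\beta=4$\\
Gap Probabilities in the Elliptic Ginibre Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For rotationally invariant weights, the probability that a centred disc
contains no eigenvalue of a non-Hermitian $\beta=4$ ensemble is a product over
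the odd-numbered Fredholm eigenvalues of the $\beta=2$ ensemble. Akemann,
Phillips and Shifrin conjectured that a linear combination of the even and the
odd product extends this relation to intermediate non-Hermiticity. We show
that no such combination with coefficients independent of the radius exists.
This holds for the elliptic Ginibre and the chiral Gaussian ensembles at every
matrix size $N$, and for the former also in the weakly non-Hermitian limit.
For the elliptic ensembles at fixed $0<\tau<1$ we then find the radius at
which the original relation breaks down as $N\to\infty$. If the radius is a
fixed multiple of the semi-minor axis of the spectrum, the ratio of its two
sides is $1+O(e^{-cN})$ for multiples below one, and $e^{-NI+o(N)}$ with $I>0$
for multiples above one. For the generating function at fixed $0\le\xi<1$ and
radii below the semi-major axis, the ratio tends to $(1-\xi)^{f/4}$, where $f$
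is the fraction of the circle lying outside the spectrum. The asymptotics
follow from an exact relation between the two elliptic ensembles, expressed
through Meixner polynomials.
\end{abstract}

\section{Introduction}

Ginibre's ensembles with complex ($\beta=2$) and quaternion ($\beta=4$)
entries \cite{Gin} have deformations that connect them to Hermitian random
matrices. Their eigenvalue correlations are known along the whole deformation,
see \cite{FKS,Kan} and the review \cite{BF}. Much less is known about the
probability that a disc is empty, because the Fredholm eigenvalues that
determine it are no longer explicit once rotational invariance is lost.

At the two ends of the deformation the $\beta=4$ gap probability $E^{(4)}$ can
be read off from $\beta=2$. Order the $\beta=2$ Fredholm eigenvalues $\la_j$
decreasingly, and put $\Ee=\prod_j(1-\la_{2j})$ and
$\Eo=\prod_j(1-\la_{2j+1})$. Akemann, Phillips and Shifrin \cite{APS} proved
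that
\be
E^{(4)}=\Eo
\label{skip}
\ee
for all rotationally invariant weights, extending the Gaussian case
\cite{Mehta}. In the bulk of the Hermitian ensembles one has instead
$E^{(4)}=\frac12(\Ee+\Eo)$ \cite{Mehta}. Section 3.4 of \cite{APS} asks for a
relation valid in between, and conjectures a linear combination with
prefactors depending on the non-Hermiticity. We take this to mean
\be
E^{(4)}(r)=c_{\rm e}\,\Ee(r)+c_{\rm o}\,\Eo(r)\qquad\mbox{for all radii }r,
\label{conj}
\ee
where $c_{\rm e}$ and $c_{\rm o}$ may depend on every parameter except $r$.

The product structure behind eq.~(\ref{skip}) underlies much work on moduli,
counting statistics and large gaps in symplectic ensembles
\cite{Rider,Dub,ABE,ABES,BC}, for rotationally invariant weights. In the
elliptic case the correlation kernels of the two classes have been linked by
differential equations \cite{BE,BES}. Hole probabilities of the elliptic
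Coulomb gas have been computed to order $N^2$ by balayage \cite{Cha}. Recently
Wang and Zeng \cite{WZ} treated strips that cut the ellipse, by reduction to a
one-dimensional equilibrium problem. At order $N^2$ the two classes agree up
to normalisation, so these results do not test eq.~(\ref{skip}). We are not
aware of any work that decides eq.~(\ref{conj}).

Our first aim is to show that eq.~(\ref{conj}) is false. It fails for both
families considered in \cite{APS}, at every $N$ and every intermediate value
of the non-Hermiticity parameter. For the elliptic family it also fails in the
weakly non-Hermitian limit, which is the regime joining the two known
relations.

Our second and main aim is to find how far eq.~(\ref{skip}) itself extends, for
the elliptic ensembles at fixed $\tau$ and large $N$. It holds with an
exponentially small relative error as long as the disc stays strictly inside
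the limiting ellipse. For every larger disc it is wrong by a factor
exponentially small in $N$, whose rate we determine. For the generating
function with $\xi<1$ the discrepancy is a constant, given by the angle at
which circle and ellipse meet. There an interpolation between the even and the
odd product does exist, but it is multiplicative and its exponents depend on
the radius.

The proofs start from an exact formula in which $E^{(4)}$ and $\Eo$ are
determinants on the same space of Meixner functions and differ by a shift
operator. These functions are classically known as matrix elements of the
$SU(1,1)$ squeezing transformation \cite{VK}, which explains why they appear.
We borrow two techniques. Local limits are obtained from spectral projections
of Jacobi matrices, following Borodin and Olshanski \cite{BO}. For the ensemble
conditioned on a gap we use observables of the kind that enter the discrete
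loop equations of Borodin, Gorin and Guionnet \cite{BGG}.

Section \ref{Def} fixes the notation and Section \ref{Fin} contains the
results at finite $N$. Section \ref{Asy} treats large $N$ at fixed $\tau$, and
Section \ref{Weak} treats weak non-Hermiticity. We conclude in Section
\ref{Conc}. Estimates for Meixner functions and the ratio $\Ee/\Eo$ are
deferred to two appendices.

\section{Definitions}\label{Def}

\subsection{Ensembles}

Let $w(z)=w(z^*)$ be a weight on $\mathbb C$. Eq.~(\ref{skip}) compares $2N$
eigenvalues at $\beta=2$ with $N$ conjugate pairs at $\beta=4$, for the same
weight. The joint densities are proportional to
\be
\prod_{j=1}^{2N}w(z_j)\prod_{k>l}|z_k-z_l|^2
\qquad\mbox{and}\qquad
\prod_{j=1}^{N}w(z_j)|z_j-z_j^*|^2\prod_{k>l}|z_k-z_l|^2|z_k-z_l^*|^2 .
\ee
After rescaling $z$, the elliptic Ginibre ensembles have the weight
\be
w_{Gin}(z)=\exp\Big[-|z|^2+\frac\tau2(z^2+z^{*\,2})\Big],\qquad 0<\tau<1 .
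\label{wG}
\ee
For the chiral ensembles \cite{Osb,A05} we let $z$ be the squared eigenvalue,
which maps centred discs to centred discs. For a fixed index $\nu\geq0$ and
after rescaling, their weight is
\be
w_{ch}(z)=|z|^{\nu}K_{\nu}\big((1+\mu^2)|z|\big)\,e^{(1-\mu^2){\rm Re}\,z},
\qquad 0<\mu<1 .
\label{wch}
\ee

\subsection{Gap probabilities and Fredholm eigenvalues}

For $0\le\xi\le1$ and polynomials $f,g$ we define
\be
\langle f,g\rangle_\xi=\frac1\pi\int d^2z\,w(z)\,(1-\xi 1_{|z|<r})\,f(z)g(z)^*,
\qquad
\Omega_\xi(f,g)=\langle zf,g\rangle_\xi-\langle f,zg\rangle_\xi .
\ee
The $\beta=4$ generating function is the expectation of
$\prod_j(1-\xi1_{|z_j|<r})$. By de Bruijn's formula \cite{Kan,APS} it equals
\be
E^{(4)}(r;\xi)=\Pf[\Omega_\xi(z^i,z^j)]\big/\Pf[\Omega_0(z^i,z^j)],
\qquad 0\le i,j<2N .
\label{Pf}
\ee
The $\beta=2$ Fredholm eigenvalues $1>\la_0\geq\dots\geq\la_{2N-1}>0$ are the
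eigenvalues of the form $\int_{|z|<r}|f|^2w$ relative to $\int|f|^2w$, on
polynomials of degree less than $2N$. We put
\be
\Ee=\prod_{j=0}^{N-1}(1-\xi\la_{2j}),\qquad
\Eo=\prod_{j=0}^{N-1}(1-\xi\la_{2j+1}),\qquad
\cR=\frac{E^{(4)}}{\Eo}.
\ee
Gap probabilities correspond to $\xi=1$. For the weight (\ref{wG}) we write
$x=r^2$ and
\be
t_n=e^{-x}\frac{x^n}{n!},\qquad g_n=\sum_{i=0}^nt_i,\qquad
m_n=1-\xi+\xi g_n .
\ee
The sequence $m_n$ is increasing, and $e^{-x}\le g_n\le m_n\le1$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of an operator are the trace and
Hilbert--Schmidt norms. The standard basis of $\ell^2(\mathbb N_0)$ is $e_k$.
If a subspace $V$ has the orthonormal basis $u_i$, we write
$\det_VX=\det[u_i\cdot Xu_j]$. Positive constants $c,C$ may change from line
to line.

\section{Results for the gap probabilities at finite $N$}\label{Fin}

\subsection{General weights}

We consider locally integrable weights $w(z)=w(z^*)$, positive almost
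everywhere, such that
\be
\log w(te^{i\vartheta})=-t^p\,(Q(\vartheta)+o(1))\qquad(t\to\infty)
\label{tail}
\ee
uniformly in $\vartheta$. Here $p>0$, and $Q$ is continuous, positive and
attains its minimum $Q_0$ only in real directions. Both (\ref{wG}) and
(\ref{wch}) are of this kind.

\bx{{\bf Theorem 1.} For such a weight, any $N\geq1$ and $\xi=1$, we have
$\cR\to0$ as $r\to\infty$, and eq.~(\ref{conj}) holds for no constants
$c_{\rm e},c_{\rm o}$.}

\noindent{\it Proof.} Let ${\cal P}$ be the polynomials of degree less than
$2N-1$. Let $\la_j'$ and $\la_j''$ be the eigenvalues on the hyperplanes
${\cal P}$ and $z{\cal P}$. By interlacing, both lie in $[\la_{j+1},\la_j]$.
The $L^2(w)$ norms of $f$ and $zf$ are comparable on ${\cal P}$. The min-max
principle therefore gives $\la_j''\le Cr^2\la_j'$ and
$1-\la_j''\geq cr^2(1-\la_j')$, so that
\be
\la_{j+1}\le Cr^2\la_j,\qquad 1-\la_{j+1}\geq cr^2(1-\la_j).
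\label{sep}
\ee

Let ${\cal I}_r$ be multiplication by ${\rm Im}\,z$, compressed to the
polynomials of degree less than $2N$ in $L^2(|z|>r,w)$. Since
$\Omega_1(f,g)=2i\langle({\rm Im}\,z)f,g\rangle_1$, squaring eq.~(\ref{Pf})
and using eq.~(\ref{sep}) gives
\be
\cR^2=\frac{\Ee}{\Eo}\,\frac{\det{\cal I}_r}{\det{\cal I}_0}
\le C\big(\|{\cal I}_r\|/r\big)^{2N}.
\ee
Substitute $z=ru$, and normalise a polynomial $f(u)$ to have a coefficient
vector of unit length. Fix $\delta>0$. On the set $|u|>1$,
$|{\rm Im}\,u|>\delta$ we have $|u|^pQ(\arg u)\geq Q_0+3\epsilon$ for some
$\epsilon>0$. The integral of $|u||f|^2w(ru)$ over this set is thus at most
$Ce^{-r^p(Q_0+2\epsilon)}$ for large $r$. A small fixed disc near a minimising
point $u=\pm1$ contributes at least $ce^{-r^p(Q_0+\epsilon)}$ to
$\int_{|u|>1}|f|^2w(ru)$. Hence $\limsup\|{\cal I}_r\|/r\le\delta$ for every
$\delta$, and $\cR\to0$.

Now let $r\to0$. The $\beta=4$ one-point density is at most $C|z-z^*|^2w(z)$
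near the origin, and $\la_0\geq c\int_{|z|<r}w$. So
$1-E^{(4)}=O(r^2\la_0)$. By eq.~(\ref{sep}) also $1-\Eo=O(r^2\la_0)$, whereas
$1-\Ee\geq\la_0$. Eq.~(\ref{conj}) would force first
$c_{\rm e}+c_{\rm o}=1$ and then $c_{\rm e}=0$. This means $\cR\equiv1$, a
contradiction. \hfill$\square$

\subsection{An exact relation for the elliptic ensembles}

From now on the weight is (\ref{wG}). Put $a_k=(\frac12)_k/k!$ and
$b_k=(\frac32)_k/k!$, so that $b_k=(2k+1)a_k=(2k+2)a_{k+1}$. In
$\ell^2(\mathbb N_0)$ we define the $N$-dimensional subspaces
\be
V=\{(\tau^k\sqrt{b_k}\,p(k))_k:\deg p<N\},\qquad
V_{\rm e}=\{(\tau^k\sqrt{a_k}\,p(k))_k:\deg p<N\},
\ee
with orthogonal projections $P$ and $P_{\rm e}$. We also need
\be
M=\diag(m_{2k+1}),\qquad M_\pm=\diag(m_{2k+1\pm1}),\qquad
(Su)_k=\sqrt{b_k/b_{k+1}}\;u_{k+1}.
\ee
The contraction $S$ preserves $V$, where it acts as $p(k)\mapsto\tau p(k+1)$.
Its only eigenvalue on $V$ is therefore $\tau$.

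\bx{{\bf Theorem 2.} For the elliptic ensembles with $0<\tau<1$, and all
$N\geq1$, $r>0$ and $0\le\xi\le1$,
\be
\Ee=\det\nolimits_{V_{\rm e}}M_-,\qquad \Eo=\det\nolimits_VM,\qquad
E^{(4)}=\frac{\det_V(M-M_+S)}{(1-\tau)^N}.
\label{exact}
\ee}

As $\tau\to0$, $V$ tends to the span of $e_0,\dots,e_{N-1}$. There $M-M_+S$ is
triangular, and eq.~(\ref{skip}) is recovered.

\medskip\noindent{\it Proof.} The weight is even, so the $\beta=2$ eigenvalue
problem splits into even and odd polynomials. We first show that $\la_j$
belongs to the parity of $j$, by an argument of a type familiar from
approximation theory \cite{FM}. An eigenfunction $f$ with eigenvalue $\la$ is
orthogonal to all polynomials of degree less than $2N$ for the signed weight
$(\la-1_{|z|<r})w$. Suppose that $f=(z-r)h$. Pairing with $(z+r)h$ and taking
real parts gives
\be
\int d^2z\,(|z|^2-r^2)(\la-1_{|z|<r})\,|h|^2w=0 .
\ee
The integrand is non-negative, so $h=0$. Thus no eigenfunction vanishes at
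$z=r$, and all eigenvalues are simple. They cannot cross as $\tau$ varies. At
$\tau=0$ the eigenfunctions are $z^n$, with strictly decreasing eigenvalues
$1-g_n$. This proves the claim about parity.

For a polynomial $f$ write $f(z)e^{\tau z^2/2}=\sum_n[f]_nz^n/\sqrt{n!}$.
Angular integration gives $\langle f,g\rangle_\xi=\sum_nm_n[f]_n[g]_n^*$. With
$p_j(k)=(2/\tau)^jk(k-1)\cdots(k-j+1)$ we find
\be
[z^{2j}]_{2k}=\tau^k\sqrt{a_k}\,p_j(k),\qquad
[z^{2j+1}]_{2k+1}=\tau^k\sqrt{b_k}\,p_j(k).
\ee
This gives the first two formulae.

The form $\Omega_\xi$ vanishes on pairs of equal parity. Up to a fixed sign,
its Pfaffian is thus the determinant of the mixed block. Using
$[zg]_{n+1}=\sqrt{n+1}\,[g]_n$ and $(2k+2)a_{k+1}=b_k$, this block is
\be
\Omega_\xi(z^{2j},z^{2i+1})=\sum_{k\geq0}\tau^{2k}b_k\,p_i(k)
\big[m_{2k+1}p_j(k)-\tau m_{2k+2}\,p_j(k+1)\big].
\ee
These are the matrix elements of $M-M_+S$ in a basis of $V$. At $\xi=0$ the
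operator is $1-S$, and $\det_V(1-S)=(1-\tau)^N$. \hfill$\square$

\medskip
It is convenient to absorb $M$ into the subspace. Let $\Pi$ be the orthogonal
projection onto $V'=M^{1/2}V$, and put
\be
S_0=M^{1/2}SM^{-1/2},\qquad S_1=M^{-1/2}M_+SM^{-1/2}.
\ee
Then $S_0$ preserves $V'$, with the single eigenvalue $\tau$, and
\be
\cR=(1-\tau)^{-N}\det\nolimits_{V'}(1-S_1).
\label{Rdet}
\ee
Both operators are weighted shifts, $(S_0u)_k=v_ku_{k+1}$ and
$(S_1u)_k=\sigma_ku_{k+1}$, where
\be
v_k^2=\frac{b_k\,m_{2k+1}}{b_{k+1}\,m_{2k+3}},\qquad
\sigma_k=q_kv_k,\qquad q_k=\frac{m_{2k+2}}{m_{2k+1}}.
\ee
They satisfy
\be
0<v_k\le\sigma_k\le1,\qquad 0\le q_k-1\le\frac{x}{2k+2}.
\label{contr}
\ee
Indeed, $h_n=n!\,m_n$ are the moments of the positive measure
$e^{-t}(1-\xi1_{t<x})dt$ on $(0,\infty)$, and
$\sigma_k^2=h_{2k+2}^2/(h_{2k+1}h_{2k+3})\le1$ by Cauchy--Schwarz. The last
bound follows from $m_n\geq\xi t_n$.

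\section{Asymptotics of the ratio at fixed non-Hermiticity}\label{Asy}

\subsection{Statement of large $N$ results}

We fix $0<\tau<1$ and $s>0$, and set
\be
x=2sN,\qquad s_\pm=\frac{1\pm\tau}{1\mp\tau}.
\ee
At large $N$ the eigenvalues fill the ellipse with semi-axes
$\sqrt{2Ns_\pm}$. For $s_-<s<s_+$ the circle meets it at the point
\be
\sqrt x\,e^{i\theta}=\sqrt{\frac{2N}{1-\tau^2}}\,
\big(e^{i\varphi}+\tau e^{-i\varphi}\big),\qquad
0<\theta,\varphi<\frac\pi2 .
\label{angles}
\ee
For $s\le s_-$ we put $\theta=\varphi=\pi/2$. In both cases the fraction of
the circle outside the ellipse is $1-2\theta/\pi$.

Let $\rho=\rho_s$ be the unique minimiser of
$\int\Phi_s\rho-\iint\log|y-y'|\rho(y)\rho(y')$ among probability densities on
$[0,\infty)$ with $\rho\le1$, where
\be
\Phi_s(y)=-2y\log\tau+2\Big(s-y+y\log\frac ys\Big)1_{y<s}.
\ee

\bx{{\bf Theorem 3.} For the elliptic ensembles with $0<\tau<1$ and $s$ fixed,
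the following hold as $N\to\infty$.

\smallskip
{\it i)} If $s<s_-$, then $\cR=1+O(e^{-cN})$, uniformly in $0\le\xi\le1$.

\smallskip
{\it ii)} If $s<s_+$ and $0\le\xi<1$ is fixed, then
\be
\frac{E^{(4)}}{\Eo}\to(1-\xi)^{\frac14-\frac{\theta}{2\pi}},\qquad
\frac{\Ee}{\Eo}\to(1-\xi)^{\frac\varphi\pi}.
\label{law}
\ee

{\it iii)} If $s>s_-$ and $\xi=1$, then $N^{-1}\log\cR\to-I(s)$, where
\be
I(s)=\int_0^sdy\sum_{j=1}^\infty\Big(1-\frac{y^j}{s^j}\Big)
\frac{\sin(j\pi\rho_s(y))}{\pi j^2}\ >\ 0 .
\label{rate}
\ee}

Part {\it ii)} can be written as
\be
E^{(4)}=\Ee^{\,\omega}\,\Eo^{\,1-\omega}\,(1+o(1)),\qquad
\omega=\frac{\pi-2\theta}{4\varphi}.
\label{geom}
\ee
The exponent $\omega$ vanishes for discs inside the ellipse, and tends to
$\frac12$ as $\tau\to1$ at fixed $s$. Here $N\to\infty$ is taken first, so this
is not the limit in which the Hermitian arithmetic mean holds.

The second limit in eq.~(\ref{law}) involves only $\beta=2$ and is proved in
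Appendix \ref{AppB}. The rest of the theorem is proved below. We use three
facts from Appendix \ref{AppA}, writing $P^\perp=1-P$ and $\Pi^\perp=1-\Pi$.
There is an integer $L>2s$ such that, uniformly in $\xi$,
\be
\Pi_{kk}\le e^{-ck}\qquad(k\geq LN).
\label{F1}
\ee
For $0<u\le u_0<1$, with $C$ depending only on $\tau$ and $u_0$,
\be
P^\perp_{kk}\le C\,b_k\,u^{-2k-3}e^{-2Ns_-(1-u)}.
\label{F2}
\ee
For fixed $\xi<1$, $s<s_+$ and $j\geq1$,
\be
\Pi_{k+j,k}\to\frac{\sin2j\theta}{\pi j}\qquad\mbox{whenever }k/N\to s .
\label{F3}
\ee

\subsection{Passing to the orthogonal complement}

On $V'$ the series $(1-S_0)^{-1}=\sum_jS_0^j$ converges, and this operator has
determinant $(1-\tau)^{-N}$. Eq.~(\ref{Rdet}) therefore reads
$\cR=\det_{V'}(1-U)$, where $U=(S_1-S_0)\sum_jS_0^j$ is the strictly upper
triangular matrix
\be
U_{kl}=(q_k-1)\,v_k\cdots v_{l-1}\qquad(k<l).
\ee
By eq.~(\ref{contr}) its columns have norm $O(N)$. Let $U_L$ retain only the
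columns $l<LN$. By eq.~(\ref{F1}), ${\cal E}=(U-U_L)\Pi$ has trace norm
$O(e^{-cN})$.

On the coordinates $k<LN$ we have $1-U_L=(1-S_1)(1-S_0)^{-1}$. Hence
$\det(1-U_L)=1$ and $(1-U_L)^{-1}=1+Y$, where the non-zero entries of $Y$ are
\be
Y_{kl}=\delta_k\,\sigma_k\cdots\sigma_{l-1}\quad(k<l<LN),\qquad
\delta_k=1-\frac1{q_k}=\frac{\xi\,t_{2k+2}}{m_{2k+2}} .
\label{Y}
\ee
In particular $\|Y\|\le LN$. We now write
\be
\cR=\det(1-\Pi U_L-\Pi{\cal E})=\det(1-U_L+\Pi^\perp U_L-\Pi{\cal E})
\ee
and multiply by $1+Y$ from the right. Uniformly in $0\le\xi\le1$, this gives
\be
\cR=\det(1+\Pi^\perp Y+{\cal E}'),\qquad\|{\cal E}'\|_1=O(e^{-cN}).
\label{holes}
\ee

\subsection{Discs inside the ellipse}

To prove {\it i)}, choose $s<s'<s''<s_-$. Splitting $Y$ into rows gives
\be
\|\Pi^\perp Y\|_1\le\sqrt{LN}\sum_{k<LN}\delta_k\,(\Pi^\perp_{kk})^{1/2}.
\label{rows}
\ee
For $k\geq s'N$ we have $\delta_k\le t_{2k+2}/g_{2k+2}=O(e^{-cN})$, by the
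Poisson tail bound.

Let $k<s'N$. The range of $\Pi^\perp$ is $M^{-1/2}V^\perp$ and $M\le1$, so
\be
\Pi^\perp_{kk}=\sup_{f\in V^\perp}\frac{f_k^2/m_{2k+1}}{f\cdot M^{-1}f}
\le\frac{P^\perp_{kk}}{g_{2k+1}(x)} .
\ee
Put $n=2k+1$, $x''=2s''N$ and $u=n/x''$, which stays away from $1$. Since
$g_n$ decreases in $x$, Stirling's formula gives
\be
g_n(x)\geq t_n(x'')\geq c\,n^{-1/2}u^{-n}e^{-2Ns''(1-u)} .
\ee
With eq.~(\ref{F2}) we obtain
$\Pi^\perp_{kk}\le CN^3e^{-2N(s_--s'')(1-u)}$. Thus every term in
eq.~(\ref{rows}) is exponentially small, and {\it i)} follows from
eq.~(\ref{holes}). \hfill$\square$

\subsection{Calculation of the ratio for $\xi<1$}

We prove the first limit in eq.~(\ref{law}), assuming $0<\xi<1$ and $s<s_+$.
Since $\det(1+Z)=\exp[\Tr Z+O(\|Z\|_2^2)]$ for $\|Z\|_2\le\frac12$, it is
enough to show that
\be
\|\Pi^\perp Y\|_2\to0,\qquad
\Tr\Pi^\perp Y\to\Big(\frac14-\frac\theta{2\pi}\Big)\log(1-\xi).
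\label{goal}
\ee
Now $1-\xi\le m_n\le1$. The Poisson weights obey $\max t_n=O(N^{-1/2})$,
$\sum t_n(n-x)^2=x$ and $t_n-t_{n-1}=t_n(x-n)/x$. Consequently
\be
\sum t_n^2=O(N^{-1/2}),\qquad\sum t_n^2(n-x)^2=O(N^{1/2}),\qquad
\sum(t_n-t_{n-1})^2=O(N^{-3/2}).
\label{Poi}
\ee
We call $|k-sN|\le N^{3/5}$ the window. Outside it, $t_{2k+2}$ has total mass
$O(e^{-cN^{1/5}})$. Inside it, the ratio of consecutive $t_n$ tends uniformly
to $1$.

\subsubsection{Upper bound for the columns}

The Jacobi matrix $J$ of eq.~(\ref{J}) commutes with $P$, and $J\geq N$ on
$V^\perp$. Its $k$-th row has sum $s_-k+O(1)$ and off-diagonal entries
$O(k+1)$. Because $ss_-<1$, every $f$ supported in $k<LN$ satisfies
\be
\|P^\perp f\|^2\le\frac{\|(J-ss_-N)f\|^2}{(1-ss_-)^2N^2}
\le C\sum_k(f_{k+1}-f_k)^2+\frac C{N^2}\sum_k\big(1+(k-sN)^2\big)f_k^2 .
\label{Poinc}
\ee
Moreover $\|\Pi^\perp M^{1/2}f\|\le\|P^\perp f\|$, since $M^{1/2}Pf\in V'$.

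For a fixed integer $K\geq1$ we define
\be
Y^{(K)}_{kl}=\min\Big(\frac{l-k}K,1\Big)Y_{kl},\qquad\mbox{so that }Y^{(1)}=Y .
\ee
For $k<l$ we have $(M^{-1/2}Y)_{kl}=t_{2k+2}\,c_{kl}$ with bounded $c_{kl}$.
Since $m_{n+1}-m_n=O(N^{-1/2})$, both $1-\sigma_k$ and, for $k+1<l$, the
difference $c_{k+1,l}-c_{kl}$ are $O(N^{-1/2}+(k+1)^{-1})$. We apply
eq.~(\ref{Poinc}) to $f=M^{-1/2}Y^{(K)}e_l$ and use eq.~(\ref{Poi}). With $C$
independent of $K$ and $l$, the result is
\be
\|\Pi^\perp Y^{(K)}e_l\|^2\le CN^{-3/2}
+\frac C{K^2}\sum_{l-K\le k<l}t_{2k+2}^2 ,
\label{col}
\ee
where the last term comes from the slope of the cut-off. Taking $K=1$ and
summing over $l<LN$ gives $\|\Pi^\perp Y\|_2^2=O(N^{-1/2})$. This is the first
half of eq.~(\ref{goal}).

\subsubsection{The trace}

We split $\Tr\Pi^\perp Y^{(K)}=\sum_le_l\cdot\Pi^\perp Y^{(K)}e_l$ into three
parts. The columns below the window contribute $O(e^{-cN^{1/5}})$. By
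eq.~(\ref{col}), those inside contribute at most
\be
CN^{3/5-3/4}+CK^{-1/2}\sum_{l\ {\rm in\ window}}\ \max_{l-K\le k<l}t_{2k+2}
\le CK^{-1/2}+o(1)
\ee
in absolute value. Let $l_0$ be the last point of the window. For $l_0<l<LN$
the column $Y^{(K)}e_l$ equals $\sigma_{l_0}\cdots\sigma_{l-1}Ye_{l_0}$, up to
an error $O(e^{-cN^{1/5}})$. By Cauchy--Schwarz and eq.~(\ref{col}), these
columns contribute at most
$\sqrt{LN}\,\|\Pi^\perp Ye_{l_0}\|+o(1)=o(1)$. Altogether
\be
\limsup_{N\to\infty}|\Tr\Pi^\perp Y^{(K)}|\le CK^{-1/2}.
\label{far}
\ee

Next, $\sum_n(m_n-m_{n-1})/m_n$ is a Riemann sum tending to $-\log(1-\xi)$.
In the window its consecutive terms have ratio tending to $1$. Hence
$\sum_k\delta_k\to-\frac12\log(1-\xi)$. Also $\sigma_k\to1$ in the window, so
eq.~(\ref{F3}) gives
\begin{align}
\Tr\Pi^\perp(Y-Y^{(K)})
&=-\sum_{j=1}^K\Big(1-\frac jK\Big)\sum_k\Pi_{k+j,k}Y_{k,k+j}\nonumber\\
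&\to\frac12\log(1-\xi)\sum_{j=1}^K\Big(1-\frac jK\Big)
\frac{\sin2j\theta}{\pi j}.
\end{align}
As $K\to\infty$ the last sum tends to $\frac12-\frac\theta\pi$. Together with
eq.~(\ref{far}) this proves eq.~(\ref{goal}). \hfill$\square$

\subsection{Calculation of the ratio for $\xi=1$}

We turn to {\it iii)}. Now $\Pi$ is the correlation kernel of $N$ points
$k_i\in\mathbb N_0$ with probability proportional to
\be
\prod_{i<l}(k_i-k_l)^2\prod_iW(k_i),\qquad W(k)=\tau^{2k}b_k\,g_{2k+1}.
\ee
We use the following law of large numbers for such ensembles \cite{Joh,Fer}.
Suppose that $W(k)=e^{-N\Phi_N(k/N)}$ with continuous $\Phi_N$. Suppose also
that $\Phi_N\to\Phi$ locally uniformly on $[0,\infty)$, and that
$\Phi_N(y)\geq2\log(1+y^2)$ for all large $y$ and $N$. Then the empirical
measure of the $k_i/N$ converges in probability to the unique minimiser of the
logarithmic energy with field $\Phi$, among probability densities bounded by
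$1$. By Stirling's formula this applies with $\Phi=\Phi_s$. The limit is
$\rho$, and by eq.~(\ref{F1}) it is supported in $[0,L]$.

We also need the weights of the two shifts. We have
\be
\frac{g_{n+1}}{g_n}=1+\frac x{n+1}
\Big(1+\frac nx+\frac{n(n-1)}{x^2}+\dots+\frac{n!}{x^n}\Big)^{-1},
\ee
which tends to $\max(1,1/u)$ whenever $n/x\to u\in(0,\infty]$. Hence, uniformly
for $k\geq\epsilon N$,
\be
\sigma_k\to1,\qquad v_k-v(k/N)\to0,\qquad v(y)=\min(1,y/s).
\label{vlim}
\ee
The same formula, and the inequality $xg_n\le(n+1)g_{n+1}$, give for all $k$
\be
\frac1{v_k}\le C\Big(1+\frac N{k+1}\Big),\qquad v_k\le\frac{k+1}{sN}.
\label{vb}
\ee

\subsubsection{The kernel of the conditioned ensemble}

We claim that for each $j\geq1$, weakly-$*$ in $L^\infty(0,\infty)$,
\be
\Pi_{\lfloor Ny\rfloor+j,\lfloor Ny\rfloor}\ \to\
\rho_j(y)=\frac{\sin(j\pi\rho(y))}{\pi j}.
\label{sine}
\ee
Pass to a subsequence along which all these bounded functions have weak-$*$
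limits $\rho_j$. We have to identify them.

Let $\pi_n$ be the orthonormal polynomials for $W$, let $f$ be bounded, and let
$j$ be any non-zero integer. Apply Andr\'eief's formula to the functions
$\pi_n(k)$ and $\pi_n(k)+\epsilon f(k)\pi_n(k+j)$. The term of order
$\epsilon$ is
\be
\sum_kW(k)f(k)\sum_{n<N}\pi_n(k)\pi_n(k+j)
=\mathbb E\sum_if(k_i)\,d_i,\qquad
d_i=\prod_{l\neq i}\frac{k_i+j-k_l}{k_i-k_l}.
\label{loop}
\ee
Partial fractions give $\sum_id_i=N$ and
\be
\sum_i\frac{j\,d_i}{Nz-k_i}=\prod_l\Big(1+\frac j{Nz-k_l}\Big)-1 .
\ee
For ${\rm Im}\,z>0$ the product is bounded. It converges in probability to
$e^{jG(z)}$, where $G(z)=\int\rho(y)\,dy/(z-y)$.

Note that $\sqrt{W(k)/W(k+1)}=v_k/\tau$. In eq.~(\ref{loop}) we first take
$j\geq1$ and $f(k)=1/(Nz-k)$. We then take $j=-1$ and $f(k)=z/(Nz-k)-1/N$,
which vanishes at $k=0$. Eqs.~(\ref{F1}), (\ref{vlim}) and (\ref{vb}) allow us
to pass to the limit, and we obtain
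\be
\int\frac{v^j\rho_j}{z-y}\,dy=\frac{\tau^j}j\big(e^{jG(z)}-1\big),\qquad
\tau\int\frac{y\,\rho_1}{v\,(z-y)}\,dy=z\big(1-e^{-G(z)}\big)-1 .
\label{AB}
\ee
For almost every $y>0$ there is a finite boundary value
$G(y+i0)=H(y)-i\pi\rho(y)$. Put $\kappa=\tau e^H/v>0$. The imaginary parts of
eq.~(\ref{AB}) read
\be
\rho_j=\kappa^j\,\frac{\sin j\pi\rho}{\pi j},\qquad
\rho_1=\kappa^{-1}\,\frac{\sin\pi\rho}\pi .
\ee
Where $0<\rho<1$, the two expressions for $\rho_1$ force $\kappa=1$. Elsewhere
all the sines vanish. This proves eq.~(\ref{sine}). Letting $z\to\infty$ in
eq.~(\ref{AB}), we also get
\be
\int v^j\rho_j\,dy=\tau^j .
\label{mom}
\ee

\subsubsection{The exponential rate}

Let $A$ be the compression of $S_1$ to $V'$. We first show that
\be
\|\Pi^\perp S_1\Pi\|_2^2=o(N).
\label{almost}
\ee
Put $F(y)=\min(1/v(y),1/\epsilon)$, and let $F$ also denote $\diag(F(k/N))$.
By eqs.~(\ref{vlim}) and (\ref{vb}), the weights of the shift $S_1-FS_0$ tend
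uniformly to zero for $k\geq\epsilon sN$. For smaller $k$ they are at most
$2+o(1)$ in modulus. Thus $\|(S_1-FS_0)\Pi\|_2^2\le4\epsilon sN+o(N)$.

Since $S_0$ preserves $V'$, we have $\Pi^\perp FS_0\Pi=\Pi^\perp F\Pi S_0\Pi$.
If $F$ were a polynomial of degree $d$ in $1/(1+y)$, then $\Pi^\perp F\Pi$
would have rank at most $d$, because it annihilates the elements of $V'$ whose
polynomial is divisible by $(N+k)^d$. Our $F$ is a uniform limit of such
functions, so $\|\Pi^\perp F\Pi\|_2^2=o(N)$. Letting $\epsilon\to0$ gives
eq.~(\ref{almost}).

The difference $\Pi S_1^j\Pi-(\Pi S_1\Pi)^j$ is a sum of $j-1$ products of
contractions, each containing a factor $\Pi^\perp S_1\Pi$. This factor has rank
at most $N$, and so has trace norm $o(N)$. Eqs.~(\ref{vlim}) and (\ref{sine})
then give
\be
\frac1N\Tr A^j\to\int\rho_j\,dy .
\label{traces}
\ee

To pass from traces to the determinant we must control the spectrum of $A$ near
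$1$. We claim that
\be
0\le\log\frac{\det(1+\epsilon-A)}{\det(1-A)}
=\int_0^\epsilon dt\,\Tr(1+t-A)^{-1}\le CN\sqrt\epsilon .
\label{reg}
\ee
Here $\det(1-A)>0$ by eq.~(\ref{Rdet}), and the lower bound holds because $A$
is a real contraction. For the upper bound put
$X=1+t-\frac12(S_1+S_1^T)>0$. If a real matrix has positive definite symmetric
part, the trace of its inverse is at most the trace of the inverse of that
part. Moreover, the inverse of a compression of $X$ is at most the compression
of $X^{-1}$. Hence
\be
\Tr(1+t-A)^{-1}\le\|X^{-1/2}\Pi\|_2^2 .
\ee
Since $0<\sigma_k\le1$, the Neumann series bounds $(X^{-1})_{kk}$ by its value
for the unweighted shift on $\mathbb Z$. That value is
$((1+t)^2-1)^{-1/2}\le(2t)^{-1/2}$. Splitting the coordinates at $LN$, we get
\be
\|X^{-1/2}\Pi\|_2\le(2t)^{-1/4}\Big(\sqrt{LN}+\sum_{k\geq LN}\Pi_{kk}^{1/2}\Big),
\ee
and eq.~(\ref{reg}) follows from eq.~(\ref{F1}).

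We now expand $\log\det(1+\epsilon-A)$ in traces and use eq.~(\ref{traces}).
We then let $\epsilon\to0$, which is permitted by eq.~(\ref{reg}) and the bound
$|\int\rho_j|\le L/(\pi j)$. With eqs.~(\ref{Rdet}) and (\ref{mom}) we arrive
at
\be
\frac1N\log\cR\to-\sum_{j\geq1}\frac1j\Big(\int\rho_j\,dy-\tau^j\Big)
=-\sum_{j\geq1}\frac1j\int(1-v^j)\rho_j\,dy=-I(s).
\ee

\subsubsection{Strict positivity of the rate}

Summing the series in eq.~(\ref{rate}) gives
\be
I(s)=\frac1\pi\int_0^sdy\int_{y/s}^1\frac{dt}t\,
\arctan\frac{t\sin\pi\rho(y)}{1-t\cos\pi\rho(y)} .
\ee
The integrand is non-negative, and it is positive wherever $0<\rho<1$.

Suppose that $I(s)=0$. Then $\rho\in\{0,1\}$ and $\rho_1=0$ almost everywhere
on $(0,s)$, which is where $v\neq1$. So $v$ drops out of eqs.~(\ref{AB}) and
(\ref{mom}) for $j=1$. Eliminating the integrals leaves
\be
\tau e^{G(z)}+\frac1{\tau e^{G(z)}}
=\frac1\tau\Big(1+\tau^2-\frac{1-\tau^2}z\Big).
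\ee
Let $z\to y+i0$ with $s_-<y<\min(s,s_+)$. This interval is non-empty because
$s>s_-$. On it the right hand side lies in $(-2,2)$. But $e^{G(y+i0)}$ is real
for almost every such $y$, so the left hand side has modulus at least $2$. This
contradiction completes the proof of {\it iii)}. \hfill$\square$

\section{Low $x$ asymptotics at weak non-Hermiticity}\label{Weak}

The Hermitian relation is itself a large $N$ statement. One might therefore
hope that eq.~(\ref{conj}) becomes exact in the weakly non-Hermitian limit
\cite{FKS}. In that limit the local scale is $x=O(1)$ in our normalisation.

\bx{{\bf Theorem 4.} For the elliptic ensembles, let $\xi=1$ and
$N(1-\tau^2)\to\alpha^2$ with $0<\alpha<\infty$. Then
\be
\liminf_{N\to\infty}\ \inf_{c_{\rm e},c_{\rm o}}\ \sup_{0\le x\le1}
\big|E^{(4)}-c_{\rm e}\Ee-c_{\rm o}\Eo\big|>0 .
\ee}

\noindent{\it Proof.} Put $B=(1-S)^{-1}P$, with the inverse taken on $V$. We
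have $M-M_+S=M_+(1-S)-\diag(t_{2k+2})$, so Theorem 2 gives
\be
E^{(4)}=\det(1-Z),\qquad Z=\diag(1-g_{2k+2})P+\diag(t_{2k+2})B .
\ee
We need a bound on $B$ that is uniform in $N$ and $\tau$. The $k$-th row $u$ of
$B$ lies in $V$. From $B(1-S)u=u$ we get $u\cdot(1-S)u=u_k$. Because $S$ is a
contraction, this implies $\|(1-S^T)u\|^2\le2u_k$. Solving for $u$ recursively
from the coordinate $0$ and using Cauchy--Schwarz gives $u_l^2\le2(l+1)u_k$.
Taking $l=k$ shows that $u_k\le2(k+1)$, and therefore
\be
|B_{kl}|\le2\sqrt{(k+1)(l+1)} .
\ee

For $x\le1$ it follows that
$|Z_{kl}|\le3\sqrt{(k+1)(l+1)}\,x^{2k+2}/(2k+2)!$. We expand $\det(1-Z)$ in
principal minors and apply Hadamard's inequality, and we treat $\Eo$ and $\Ee$
in the same way. With absolute constants in the error terms,
\be
E^{(4)}=1-\frac{x^2}2B_{00}+O(x^3),\quad
\Eo=1-\frac{x^2}2P_{00}+O(x^3),\quad
\Ee=1-x(P_{\rm e})_{00}+O(x^2).
\label{low}
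\ee

In terms of the functions of Appendix \ref{AppA},
$B_{00}=\sum_{n<N}\psi_n(0)\sum_k\psi_n(k)/\sqrt{b_k}$. Dividing
eq.~(\ref{gen}) by $\sqrt{b_k}$ and summing over $k$ yields
$(1-\tau^2)^{3/4}(1-\tau\zeta)^{-1/2}/[(1-\tau)(1+\zeta)]$. Using also
$b_n=\sum_{l\le n}a_l$, we find
\begin{align}
(P_{\rm e})_{00}&=\sqrt{1-\tau^2}\sum_{l<N}a_l\tau^{2l},\nonumber\\
P_{00}&=(P_{\rm e})_{00}-\sqrt{1-\tau^2}\;\tau^{2N}b_{N-1},\\
B_{00}&=(P_{\rm e})_{00}-\sqrt{1-\tau^2}\sum_{l<N}a_l(-\tau)^{N+l}.\nonumber
\end{align}
The last sum alternates with decreasing terms, so its modulus is at most $1$.
Since $a_l\sim(\pi l)^{-1/2}$ and $b_N\sim2\sqrt{N/\pi}$,
\be
(P_{\rm e})_{00}\to{\rm erf}\,\alpha>0,\qquad
B_{00}-P_{00}\to\frac{2\alpha}{\sqrt\pi}\,e^{-\alpha^2}>0 .
\label{coef}
\ee

Suppose that the supremum in the theorem tends to zero along a subsequence,
for some choice of coefficients. Then $x=0$ gives $c_{\rm e}+c_{\rm o}\to1$,
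and so $E^{(4)}-\Eo-c_{\rm e}(\Ee-\Eo)\to0$. By eqs.~(\ref{low}) and
(\ref{coef}), $\limsup|c_{\rm e}|\le Cx$ for every small $x$. Hence
$c_{\rm e}\to0$ and $E^{(4)}-\Eo\to0$. For small fixed $x>0$ this contradicts
the second limit in eq.~(\ref{coef}). \hfill$\square$

\section{Conclusions}\label{Conc}

The relation of \cite{APS} between $\beta=2$ and $\beta=4$ cannot be continued
to intermediate non-Hermiticity by a linear combination with coefficients
independent of the radius. For the elliptic ensembles its exact continuation is
eq.~(\ref{exact}). At fixed $\tau$ and large $N$, the extra shift operator in
that formula has no effect until the disc reaches the edge of the spectrum.
Beyond that radius it changes the generating function by an explicit constant,
as long as the circle still meets the ellipse. It changes the gap probability
by an exponential factor for all larger radii. The semi-minor axis is thus the
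sharp threshold for eq.~(\ref{skip}).

We have not treated the critical radius $s=s_-$ at $\xi=1$. Nor have we
described the crossover at weak non-Hermiticity between the geometric mean
(\ref{geom}) and the Hermitian arithmetic mean. For the chiral ensembles we
have proved only Theorem 1. There the even and the odd Fredholm eigenvalues are
not separated by a symmetry, so an analogue of Theorem 3 would need a further
idea.

\appendix
\section{Meixner functions}\label{AppA}

\subsection{Definitions}

Let ${\sf M}_n(k;\gamma,\tau^2)={}_2F_1(-n,-k;\gamma;1-\tau^{-2})$ be the
Meixner polynomials. We use their orthogonality, generating function and
difference equation \cite[Section 9.10]{KLS}. For $\gamma=\frac32$ the
functions
\be
\psi_n(k)=(1-\tau^2)^{\gamma/2}\sqrt{b_nb_k}\;\tau^{n+k}\,
{\sf M}_n(k;\gamma,\tau^2)=\psi_k(n)
\ee
form an orthonormal basis of $\ell^2(\mathbb N_0)$, and those with $n<N$ span
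$V$. For $|\zeta|<1/\tau$,
\be
\sum_{n\geq0}\sqrt{b_n}\,\psi_n(k)\,\zeta^n
=(1-\tau^2)^{\gamma/2}\sqrt{b_k}\,
\frac{(\tau-\zeta)^k}{(1-\tau\zeta)^{k+\gamma}} .
\label{gen}
\ee
Moreover $J\psi_n=n\psi_n$, where $J$ is the symmetric tridiagonal matrix
\be
J_{kk}=\frac{(1+\tau^2)k+\gamma\tau^2}{1-\tau^2},\qquad
J_{k,k+1}=-\frac{\tau\sqrt{(k+1)(k+\gamma)}}{1-\tau^2}.
\label{J}
\ee
The same statements hold for $V_{\rm e}$, with $\gamma=\frac12$ and $a_k$ in
place of $b_k$.

\subsection{Upper bounds}

We apply Cauchy's estimate to eq.~(\ref{gen}) with $\gamma=\frac32$. On
$|\zeta|=\frac12$ the quotient $|\tau-\zeta|/|1-\tau\zeta|$ is bounded by a
constant less than $1$. Hence $P_{kk}\le C4^Ne^{-ck}$. Since
$e^{-x}\le M\le1$, we also have
\be
\Pi_{kk}=\sup_{f\in V}\frac{m_{2k+1}f_k^2}{f\cdot Mf}\le e^xP_{kk}.
\ee
This proves eq.~(\ref{F1}).

For $0<u<1$ take instead the circle of radius
$\varrho=(1+\tau u)/(\tau+u)$, which lies in $(1,1/\tau)$. On it
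$|1-\tau\zeta|\geq cu$. The same quotient is largest at $\zeta=\varrho$, where
it equals $1/u$. Furthermore
\be
\frac1\varrho=1-\frac{(1-\tau)(1-u)}{1+\tau u}\le e^{-s_-(1-u)} .
\ee
Thus $|\psi_n(k)|\le C\sqrt{b_k}\,u^{-k-3/2}e^{-ns_-(1-u)}$. Summing the squares
over $n\geq N$ gives eq.~(\ref{F2}).

\subsection{The local limit}\label{local}

We follow the method of \cite{BO}. Let $k/N\to s<s_+$. Move the origin to $k$
and extend $J$ by zero to $\ell^2(\mathbb Z)$. On finitely supported vectors,
$J/N$ converges to the convolution operator with symbol
\be
s\,\frac{1+\tau^2-2\tau\cos\vartheta}{1-\tau^2}.
\ee
The convergence therefore holds in the strong resolvent sense. The limit has no
eigenvalues, so the spectral projections for $(-\infty,1)$ converge strongly
\cite[Theorems VIII.24 and VIII.25]{RS}. The symbol is less than $1$ exactly
when $\sqrt x\,e^{i\vartheta/2}$ lies inside the ellipse, that is, up to a null
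set, for $|\vartheta|<2\theta$. So $P$ converges strongly to the projection
with entries $\sin(2j\theta)/(\pi j)$ and diagonal $2\theta/\pi$.

For $\xi<1$ the entries of $M$ lie in $[1-\xi,1]$, and their consecutive
differences tend uniformly to zero. Every subsequence thus has a further
subsequence along which the translated $M$ converges strongly to a positive
scalar. Since
\be
\Pi=M^{1/2}P\,(PMP+P^\perp)^{-1}PM^{1/2}
\ee
and the inverses are uniformly bounded, $\Pi$ has the same limit as $P$. This
proves eq.~(\ref{F3}). The argument applies equally to $V_{\rm e}$, and to any
diagonal matrix with these two properties of $M$.

\section{The ratio of the even and the odd product}\label{AppB}

We prove the second limit in eq.~(\ref{law}) by comparing both products with
$\tilde E=\det_{V_{\rm e}}M$.

Let $\Pi^{(u)}$ project onto $(M_-^{1-u}M^u)^{1/2}V_{\rm e}$. Differentiating
the determinant in $u$ and using Appendix \ref{local}, we get
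\be
\log\frac{\tilde E}{\Ee}
=\int_0^1du\sum_k\Pi^{(u)}_{kk}\log\frac{m_{2k+1}}{m_{2k}}
\ \to\ -\frac\theta\pi\log(1-\xi).
\label{B1}
\ee
Here the logarithms are concentrated in the window, and their sum tends to
$-\frac12\log(1-\xi)$ as for $\sum\delta_k$.

Next recall that $b_k=(2k+1)a_k$. Heine's formula for the mean characteristic
polynomial gives $\Eo/\tilde E=\tilde p(-\frac12)/p(-\frac12)$. Here $\tilde p$
and $p$ are the monic orthogonal polynomials of degree $N$ for the weights
$\tau^{2k}a_km_{2k+1}$ and $\tau^{2k}a_k$. Take $\gamma=\frac12$. In the
normalisation in which $p$ corresponds to $\psi_N$, the polynomial $\tilde p$
corresponds to $\sum_{j=0}^Nc_j\psi_{N-j}$, where
\be
c_0=1,\qquad\sum_jc_j\;\psi_{N-i}\cdot M\psi_{N-j}=0\quad(1\le i\le N).
\label{WH}
\ee
Since ${\sf M}_n(-\frac12;\frac12,\tau^2)=\tau^{-2n}$, it follows that
\be
\frac{\Eo}{\tilde E}=\sum_{j=0}^Nc_j\,\tau^j\sqrt{a_{N-j}/a_N}.
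\label{B2}
\ee

By the symmetry $\psi_n(k)=\psi_k(n)$, multiplication by $k$ has the matrix $J$
in the basis $\psi_n$. Move the origin to $n=N$. As in Appendix \ref{local},
$k/N$ converges in the strong resolvent sense to the convolution operator with
symbol $|1-\tau e^{i\vartheta}|^2/(1-\tau^2)$. By eq.~(\ref{angles}), this
symbol is less than $s$ exactly for $|\vartheta|<\pi-2\varphi$.

The matrix $M$ is a bounded function of $k/N$, which converges to a step
uniformly away from $s$. So $M$ converges strongly to the convolution operator
with symbol $m(\vartheta)=1-\xi1_{|\vartheta|<\pi-2\varphi}$. The systems
(\ref{WH}) are uniformly invertible. Therefore $(c_j)$ converges in $\ell^2$ to
the Taylor coefficients of the unique function $c(\zeta)$ in the Hardy space
$H^2$ for which $c(0)=1$ and $mc$ has no positive Fourier modes. This is the
bounded function
\be
c(\zeta)=\exp\Big[-\log(1-\xi)\sum_{j\geq1}
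\frac{\sin j(\pi-2\varphi)}{\pi j}\,\zeta^j\Big].
\ee
Because $a_{N-j}/a_N\le1/a_j$, dominated convergence in eq.~(\ref{B2}) gives
$\Eo/\tilde E\to c(\tau)$. Finally, eq.~(\ref{angles}) yields
\be
\sum_{j\geq1}\frac{\tau^j}j\sin j(\pi-2\varphi)
=-\arg(1+\tau e^{-2i\varphi})=\varphi-\theta .
\ee
Hence $\Eo/\tilde E\to(1-\xi)^{(\theta-\varphi)/\pi}$. Combining this with
eq.~(\ref{B1}) gives $\Ee/\Eo\to(1-\xi)^{\varphi/\pi}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Gin} J. Ginibre, J. Math. Phys. {\bf 6} (1965) 440.

\bibitem{FKS} Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers,
Ann. Inst. Henri Poincar\'e {\bf 68} (1998) 449 [chao-dyn/9802025].

\bibitem{Kan} E. Kanzieper, J. Phys. {\bf A35} (2002) 6631
[cond-mat/0109287].

\bibitem{BF} S.-S. Byun and P.J. Forrester, {\it Progress on the study of the
Ginibre ensembles II: GinOE and GinSE}, arXiv:2301.05022.

\bibitem{APS} G. Akemann, M.J. Phillips and L. Shifrin, {\it Gap probabilities
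in non-Hermitian random matrix theory}, J. Math. Phys. {\bf 50} (2009) 063504
[arXiv:0901.0897].

\bibitem{Mehta} M.L. Mehta, {\it Random Matrices}, 3rd edition, Academic
Press, 2004.

\bibitem{Rider} B. Rider, {\it Order statistics and Ginibre's ensembles},
J. Stat. Phys. {\bf 114} (2004) 1139.

\bibitem{Dub} G. Dubach, {\it Symmetries of the quaternionic Ginibre
ensemble}, arXiv:1811.03724.

\bibitem{ABE} G. Akemann, S.-S. Byun and M. Ebke, {\it Universality of the
number variance in rotational invariant two-dimensional Coulomb gases},
arXiv:2206.08815.

\bibitem{ABES} G. Akemann, S.-S. Byun, M. Ebke and G. Schehr,
{\it Universality in the number variance and counting statistics of the real
and symplectic Ginibre ensemble}, arXiv:2308.05519.

\bibitem{BC} S.-S. Byun and C. Charlier, {\it On the almost-circular
symplectic induced Ginibre ensemble}, arXiv:2206.06021.

\bibitem{BE} S.-S. Byun and M. Ebke, {\it Universal scaling limits of the
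symplectic elliptic Ginibre ensemble}, arXiv:2108.05541.

\bibitem{BES} S.-S. Byun, M. Ebke and S.-M. Seo, {\it Wronskian structures of
planar symplectic ensembles}, arXiv:2110.12196.

\bibitem{Cha} C. Charlier, {\it Hole probabilities and balayage of measures
for planar Coulomb gases}, arXiv:2311.15285.

\bibitem{WZ} S. Wang and Q. Zeng, {\it Strip confinement probabilities and
equilibrium measures for elliptic Ginibre ensembles}, arXiv:2612.49298.

\bibitem{VK} N.Ja. Vilenkin and A.U. Klimyk, {\it Representation of Lie Groups
and Special Functions}, Vol. 1, Kluwer, 1991.

\bibitem{BO} A. Borodin and G. Olshanski, {\it Asymptotics of Plancherel-type
random partitions}, J. Algebra {\bf 313} (2007) 40.

\bibitem{BGG} A. Borodin, V. Gorin and A. Guionnet, {\it Gaussian asymptotics
of discrete $\beta$-ensembles}, Publ. Math. IH\'ES {\bf 125} (2017) 1.

\bibitem{Osb} J.C. Osborn, Phys. Rev. Lett. {\bf 93} (2004) 222001
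[hep-th/0403131].

\bibitem{A05} G. Akemann, Nucl. Phys. {\bf B730} (2005) 253 [hep-th/0507156].

\bibitem{FM} S.D. Fisher and C.A. Micchelli, {\it The $n$-width of sets of
analytic functions}, Duke Math. J. {\bf 47} (1980) 789.

\bibitem{Joh} K. Johansson, {\it Shape fluctuations and random matrices},
Comm. Math. Phys. {\bf 209} (2000) 437.

\bibitem{Fer} D. F\'eral, {\it On large deviations for the spectral measure of
discrete Coulomb gas}, S\'eminaire de Probabilit\'es XLI, Lecture Notes in
Math. {\bf 1934} (2008) 19.

\bibitem{KLS} R. Koekoek, P.A. Lesky and R.F. Swarttouw, {\it Hypergeometric
Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.

\bibitem{RS} M. Reed and B. Simon, {\it Methods of Modern Mathematical Physics
I: Functional Analysis}, Academic Press, 1980.

\end{thebibliography}
\end{document}
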